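\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\dom}{\mathrm{dom}\,}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ACG}{\mathrm{ACG}}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{A sharp threshold for exact stationarity\\ in hybrid weakly convex composite optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers the minimization of $f+h$, where $h$ is convex, $f$ is $m$-weakly convex, and $\|f'(u)-f'(v)\|\le 2M+L\|u-v\|$. The proximal bundle framework of Liang, Monteiro and Zhang finds points with a small $\varepsilon$-subgradient of the convexified objective, and its complexity bound diverges as $\varepsilon\to0$. We determine when $\varepsilon$ can be set to zero. In $\R^n$, a true subgradient of norm at most $\eta$ can be computed with finitely many oracle calls if $\eta>M\sqrt{2n/(n+1)}$. If $\eta$ is strictly below this value, every randomized method fails almost surely on some instance. For $\eta>\sqrt2M$ and initial gap $\Delta$, the dimension-free complexity is
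\[
\Theta\left(\frac{\sqrt{\mu L}\,\Delta}{\eta^2-2M^2}+\frac{\mu M^2\Delta}{(\eta^2-2M^2)^2}\right),\qquad \mu=\min\{m,L\}>0,
\]
provided that $L\ge m$ or $h\equiv0$, and that $\mu\Delta/(\eta^2-2M^2)$ exceeds a polylogarithmic function of the parameters. The upper bounds are deterministic and the lower bound covers randomized methods. For $L\ge m$, we also obtain a tight lower bound for Moreau stationarity that holds for arbitrarily large gaps.
\end{abstract}

\section{Introduction}

Let $h:\R^n\to\R\cup\{+\infty\}$ be closed, proper and convex, and let $f$ be an $m$-weakly convex function that is finite on $\dom h$. The problem
\begin{equation}\label{eq:prob}
\phi^*:=\inf\{\phi(x):=f(x)+h(x):x\in\R^n\}
\end{equation}
is a hybrid weakly convex composite optimization (HWC-CO) problem if a subgradient oracle $f'$ satisfies
\begin{equation}\label{eq:hybrid}
\|f'(u)-f'(v)\|\le 2M+L\|u-v\|\qquad\forall u,v\in\dom h.
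\end{equation}
Liang, Monteiro and Zhang \cite{LMZ} solve \eqref{eq:prob} by a proximal bundle framework (PBF). It returns a point $x$, together with an $\bar\varepsilon$-subgradient of $\phi+(m/2)\|\cdot-x\|^2$ at $x$ whose norm is at most $\bar\eta$. In terms of the two tolerances, their bound is ${\cal O}(\max\{\bar\eta^{-2},\bar\varepsilon^{-1}\}^2)$ iterations.

The goal of this paper is to determine whether the tolerance $\bar\varepsilon$ can be removed, and at what cost. A point with $\bar\varepsilon=0$ carries the simplest possible certificate, namely a short vector in $\partial\phi(x)$. The two ends of the hybrid class behave in opposite ways. If $M=0$, proximal gradient steps produce such a certificate for every positive tolerance. For nonsmooth Lipschitz functions, no method produces one for small tolerances. Condition \eqref{eq:hybrid} measures the jumps of $f'$ separately from its size, so it allows us to ask where one behavior turns into the other.

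\medskip
{\it Literature Review:}
We first discuss exact stationarity. Zhang et al.\ \cite{ZLJ} show that it is unattainable in finite time for Lipschitz functions. Kornowski and Shamir \cite[Theorem 5]{KS} show that no randomized finite-time method finds a subgradient of norm at most $1/4$ for all convex $1$-Lipschitz functions. Complexity results therefore use relaxed notions. For Goldstein stationarity, see \cite{ZLJ,Kor,DY}, and see \cite{DG} for bounds in terms of the local variation of the subgradients. We are not aware of earlier work that identifies the attainable tolerances under \eqref{eq:hybrid}, or the cost of attaining them.

We next discuss weakly convex problems. For $G$-Lipschitz functions with initial gap $\Delta$, a point at which the Moreau envelope has gradient norm at most $\rho$ can be found with ${\cal O}(mG^2\Delta/\rho^4)$ calls \cite{DD,LMZ,LZ}. Li and Pan \cite{LP} prove a matching lower bound for randomized methods when $\Delta\le (G^2/m)\exp(G^2/(200\rho^2))$. Liu \cite{Liu} and Liu and Wu \cite{LW} obtain parallel versions, also for bounded ranges of $\Delta$. These lower bounds concern tolerances much smaller than the jumps of the subgradient. They give no information about tolerances comparable to the jumps, which is the regime where exact stationarity becomes possible.

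\medskip
{\it Main contribution.}
Call $x$ an $\eta$-stationary point if $\dist(0,\partial\phi(x))\le\eta$. We prove three results.

1) In $\R^n$, the threshold for finding such a point is $M\sqrt{2n/(n+1)}$, which is Jung's bound for the circumradius of a set of diameter $2M$. Strictly above it, a deterministic method succeeds in finitely many calls. Strictly below it, every randomized method has an instance on which it almost surely never queries an $\eta$-stationary point.

2) Let $\rho^2=\eta^2-2M^2>0$ and $\mu=\min\{m,L\}>0$. If $\mu\Delta/\rho^2$ exceeds an absolute constant, every randomized method needs
\begin{equation}\label{eq:rate}
\Omega\left(\frac{\mu\Delta}{\rho^2}\left(\sqrt{\frac L\mu}+\frac{M^2}{\rho^2}\right)\right)
\end{equation}
calls in high dimension. If $L\ge m$ or $h\equiv0$, deterministic methods attain \eqref{eq:rate} once $\mu\Delta/\rho^2$ exceeds a polylogarithmic quantity. In these cases the cost grows like $\mu\Delta/(\eta-\sqrt2M)^2$ as $\eta$ approaches the threshold within this range.

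3) For $L\ge m$, under the same polylogarithmic condition, \eqref{eq:rate} also bounds the cost of Moreau and regularized stationarity with tolerance $\rho$. No upper restriction on $\Delta$ is needed. Hence, for $L=\Theta(m)$ and $\bar\varepsilon=\bar\eta^2/m$, the bound for PBF is optimal up to its logarithmic factor.

The main difficulty lies in the second term of \eqref{eq:rate}. Since $\rho^2$ is the small difference of two large numbers, the hard function may not lose any constant factor between the length of its gradients and the size of their jumps. We couple max-affine blocks through the Euclidean norm of their positive parts, as in \cite{LP,Liu}. The new ingredients are blocks built on regular simplices with a hidden center, an extra block that keeps the nonsmooth part of the gradient at exactly constant length, and a random change of variables that hides all kinks.

\medskip
{\it Organization of the paper.}
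Section~\ref{sec:back} gives the notation, the stationarity notions and the oracle model. Section~\ref{sec:main} describes our method and states the main results. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and the lower bounds, respectively. Section~\ref{sec:concl} lists some open questions. Appendices~\ref{app:acg} and~\ref{app:chain} contain two technical proofs.

\section{Background}\label{sec:back}

This section has three subsections, which fix the notation, the notions of stationarity, and the class of methods.

\subsection{Basic definitions and notation}

Norms are Euclidean, $s_+=\max\{s,0\}$ is applied componentwise, and $g_m(\cdot;z):=g+(m/2)\|\cdot-z\|^2$. The symbol $\partial$ denotes the Fr\'echet subdifferential, and $\partial_\varepsilon$ denotes the $\varepsilon$-subdifferential of a convex function. All constants hidden in ${\cal O}$, $\Omega$ and $\Theta$ are absolute. Set
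\[
\kappa_n:=\frac{2n}{n+1}.
\]
Jung's theorem \cite{Jung} states that a subset of $\R^n$ of diameter at most $D$ lies in a ball of squared radius $\kappa_nD^2/4$. A \emph{centered simplex of radius $G$} is a family $v_1,\dots,v_k$ with $\|v_i\|=G$ and $\inner{v_i}{v_j}=-G^2/(k-1)$ for $i\ne j$. Its vectors sum to zero, so $\max_i\inner{v_i}{\cdot}\ge0$.

\subsection{Three notions of stationary points}

\begin{definition}
A point $x\in\dom h$ is called:
\begin{itemize}
\item[a)] $\eta$-stationary if $\dist(0,\partial\phi(x))\le\eta$;
\item[b)] $(\bar\eta,\bar\varepsilon;m)$-regularized stationary if $\partial_{\bar\varepsilon}[\phi_m(\cdot;x)](x)$ contains a vector of norm at most $\bar\eta$;
\item[c)] $\rho$-Moreau stationary if $2m\|x-p\|\le\rho$, where $p$ minimizes $\phi+m\|\cdot-x\|^2$.
\end{itemize}
\end{definition}

Notions b) and c) are those of \cite{LMZ}, with the Moreau parameter equal to $1/m$. Notion a) is the case $\bar\varepsilon=0$ of b). By \cite[Proposition 2.8]{LMZ}, a point satisfying b) is $(4\bar\eta+18\sqrt{2m\bar\varepsilon})$-Moreau stationary.

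\subsection{Oracle model}

A method knows $n$, $h$, the initial point and all scalar parameters. A call at $x\in\dom h$ returns $f(x)$ and $f'(x)$. Each query is a Borel function of the previous replies and of a random seed, and is otherwise unrestricted. We count the output as the last query. In the lower bounds, $h\equiv0$, the initial point is the origin, and $f'$ is the subgradient of least norm. The methods behind the upper bounds use at most one proximal step for $h$ per call.

\section{Exact Stationarity and Its Complexity}\label{sec:main}

This section has three subsections. They contain the assumptions, the upper bounds and the lower bounds, in this order.

\subsection{Problem description and main assumptions}

Given $m,\Delta>0$ and $M,L\ge0$, an \emph{instance} consists of $f$, $h$, $f'$ and $\hat x_0\in\dom h$ such that:
\begin{itemize}
\item[(A1)] $f$ and $h$ are closed and proper, $h$ and $f_m(\cdot;0)$ are convex, and $\dom h\subset\dom f$;
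\item[(A2)] $f'(u)\in\partial f(u)$ for all $u\in\dom h$, and \eqref{eq:hybrid} holds;
\item[(A3)] $\phi(\hat x_0)-\phi^*\le\Delta$.
\end{itemize}
We use the accelerated composite gradient (ACG) method of Lan \cite{Lan} in the following form. A proof is included in Appendix~\ref{app:acg}.

\begin{lemma}\label{lem:acg}
Let $\varphi=\phi_m(\cdot;c_0)$ for some $c_0\in\R^n$, and let $c\in\dom h$, $\sigma\ge0$ and $\theta,\delta>0$. With $N=\lceil\max\{\sqrt{8(L+m)/\theta},\,16M^2/(\theta\delta)\}\rceil$ calls, one can compute a point $c^+=\ACG(\varphi,c,\sigma,\theta,\delta)$ such that
\begin{equation}\label{eq:acg}
\varphi(c^+)+\frac\sigma2\|c^+-c\|^2\le\varphi(u)+\frac{\sigma+\theta}2\|u-c\|^2+\delta\qquad\forall u\in\R^n.
\end{equation}
\end{lemma}

\subsection{The exact stationarity method}

The exact stationarity method (ESM) takes a parameter $\rho>0$ and uses the quantities
\begin{equation}\label{eq:K}
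q:=\frac\rho{11},\qquad K:=\left\lceil\log_2\left(2+\frac{12L(2M+\rho)^2}{m\rho^2}\right)\right\rceil,\qquad \Gamma:=\sqrt{1+\frac Lm}+\frac{M^2}{\rho^2}.
\end{equation}

\noindent\rule[0.5ex]{\columnwidth}{1pt}

ESM

\noindent\rule[0.5ex]{\columnwidth}{1pt}
\begin{itemize}
\item[0.] Set $c=\hat x_0$ and $\delta=q^2/(4m)$.
\item[1.] (descent) Compute $c^+=\ACG(\phi_m(\cdot;c),c,0,m,\delta)$. If $\phi(c^+)\le\phi(c)-\delta$, set $c\leftarrow c^+$ and repeat this step. Otherwise set $c_0=c$.
\item[2.] (localization) Set $\varphi=\phi_m(\cdot;c_0)$ and $\sigma_j=2^jm$. For $j=0,\dots,K-1$, compute
\[
c_{j+1}=\ACG\left(\varphi,c_j,\sigma_j,\frac{\sigma_j}{8K},\frac{q^2}{8K\sigma_j}\right).
\]
\item[3.] (extraction) Set $\sigma=4\sigma_K$ and $a_1=f'(c_K)$. For $t=1,2,\dots$, compute
\[
x_t=\argmin_u\left\{\inner{a_t}{u}+h(u)+\frac\sigma2\|u-c_K\|^2\right\},\quad g_t=f'(x_t),\quad v_t=g_t-a_t+\sigma(c_K-x_t).
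\]
If $\|v_t\|^2\le\kappa_nM^2+\rho^2$, output $(x_t,v_t)$. Otherwise set $a_{t+1}=(ta_t+2g_t)/(t+2)$.
\end{itemize}
\noindent\rule[0.5ex]{\columnwidth}{1pt}

We make three remarks about ESM. First, the optimality condition for $x_t$ gives $v_t\in f'(x_t)+\partial h(x_t)\subset\partial\phi(x_t)$, so the output certifies itself. Second, the idea of doubling the regularization in step~2 comes from Allen-Zhu \cite{AZ} and from Davis and Drusvyatskiy \cite{DD18}. Third, step~3 is a one-cut bundle cycle in the sense of \cite{LM}, but we analyze it as a Frank--Wolfe iteration for the smallest enclosing ball \cite{BC,Cla}. It seeks an approximate fixed point of the discontinuous map $a_t\mapsto g_t$. The existence of approximate fixed points of such maps is studied in \cite{Klee,AF}.

\begin{theorem}\label{thm:upper}
On every instance in $\R^n$, ESM outputs $x$ and $v\in\partial\phi(x)$ with $\|v\|^2\le\kappa_nM^2+\rho^2$ after
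\[
{\cal O}\left(\Gamma\left(\frac{m\Delta}{\rho^2}+K^3\right)\right)
\]
calls. Moreover, steps 2 and 3 alone produce such a pair in ${\cal O}(\Gamma K^3)$ calls from any $2q$-Moreau stationary point $c_0$.
\end{theorem}

By the last statement, steps 2 and 3 can also be appended to PBF. When $h\equiv0$ and $L\le m$, a simpler method reduces the dependence on $m$ to an additive logarithm.

\begin{theorem}\label{thm:upper2}
Assume that $h\equiv0$, $0<L\le m$ and $\eta>\sqrt2M$, and let $\rho^2=\eta^2-2M^2$. A deterministic method finds $x$ with $\|f'(x)\|\le\eta$ in at most $16\eta^2L\Delta/\rho^4+\log_2(m/L)+3$ calls.
\end{theorem}

\subsection{Lower bounds}

The first lower bound shows that the constant $\kappa_n$ in Theorem~\ref{thm:upper} is exact in every dimension.

\begin{theorem}\label{thm:threshold}
Let $n\ge1$, $m,M,\Delta>0$, $L\ge0$ and $0\le\eta<\sqrt{\kappa_n}M$. For every randomized method, there is an instance in $\R^n$ with $h\equiv0$ on which, almost surely, no query is ever $\eta$-stationary.
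\end{theorem}

\begin{theorem}[Main Theorem]\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $m,L,\Delta>0$, $M\ge0$, $\eta>\sqrt2M$ and $\nu\in(0,1)$. Set $\rho^2=\eta^2-2M^2$ and $\mu=\min\{m,L\}$, and assume that $\mu\Delta\ge C\rho^2$. Then there is a dimension $n$ in which every randomized method has an instance with $h\equiv0$ such that, with probability at least $1-\nu$, none of its first
\[
c\,\frac{\mu\Delta}{\rho^2}\left(\sqrt{\frac L\mu}+\frac{M^2}{\rho^2}\right)
\]
queries is $\eta$-stationary.
\end{theorem}

Let ${\cal T}(\eta)$ be the least number of calls with which some randomized method finds an $\eta$-stationary point with probability at least $1/2$, on every instance in every dimension. Let ${\cal T}_0(\eta)$ be the same quantity for instances with $h\equiv0$.

\begin{corollary}\label{cor:tight}
Let $m,L,\Delta>0$ and $\rho^2=\eta^2-2M^2$. For an absolute constant $C$, the following statements hold:
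\begin{itemize}
\item[a)] if $M>0$ and $\eta\le\sqrt2M$, then ${\cal T}(\eta)={\cal T}_0(\eta)=\infty$;
\item[b)] if $\eta>\sqrt2M$, $L\ge m$ and $m\Delta/\rho^2\ge CK^3$, then both quantities are $\Theta(\sqrt{mL}\,\Delta/\rho^2+mM^2\Delta/\rho^4)$;
\item[c)] if $\eta>\sqrt2M$, $L\le m$ and $L\Delta/\rho^2\ge C\log(2m/L)$, then ${\cal T}_0(\eta)=\Theta(L\Delta/(\eta-\sqrt2M)^2)$.
\end{itemize}
\end{corollary}

\begin{proof}
For a), use the monotonicity of ${\cal T}_0$ and let $\rho\downarrow0$ in Theorem~\ref{thm:main}. Statement b) follows from Theorems~\ref{thm:upper} and~\ref{thm:main}, since $\kappa_n<2$. Statement c) follows from Theorems~\ref{thm:upper2} and~\ref{thm:main}, since $1+M^2/\rho^2=\Theta(\eta^2/\rho^2)$ and $\rho^2/\eta=\Theta(\eta-\sqrt2M)$.
\end{proof}

\begin{corollary}\label{cor:moreau}
Let $L\ge m$, $M\ge0$ and $\bar\eta>0$. Assume that $m\Delta/\bar\eta^2\ge C\log^3(2+L(M+\bar\eta)^2/(m\bar\eta^2))$ for a large absolute constant $C$. A randomized method that finds, with probability at least $1/2$ in every dimension, either an $\bar\eta$-Moreau stationary point or a $(\bar\eta,\bar\eta^2/m;m)$-regularized stationary point needs
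\begin{equation}\label{eq:moreau}
\Omega\left(\frac{m\Delta}{\bar\eta^2}\left(\sqrt{\frac Lm}+\frac{M^2}{\bar\eta^2}\right)\right)
\end{equation}
calls on some instance with $h\equiv0$.
\end{corollary}

\begin{proof}
Either kind of point is $30\bar\eta$-Moreau stationary. Take $\rho=165\bar\eta$, so that $2q=30\bar\eta$. Append steps 2 and 3 of ESM to the method, and stop them after ${\cal O}(\Gamma K^3)$ calls. The result finds a $\sqrt{2M^2+\rho^2}$-stationary point with probability at least $1/2$. For large $C$, the added cost is less than half of the bound in Theorem~\ref{thm:main}.
\end{proof}

With prox stepsize $1/m$ and $\bar\varepsilon=\bar\eta^2/m$, the bound of \cite[Theorem 3.3]{LMZ} is \eqref{eq:moreau} with $L/m$ in place of $\sqrt{L/m}$, up to a logarithmic factor. For Moreau stationarity, step~1 of ESM attains \eqref{eq:moreau} by Lemma~\ref{lem:descent} below. Corollary~\ref{cor:moreau} does not imply the result of \cite{LP}, whose functions are globally Lipschitz.

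\section{Proofs of Theorems \ref{thm:upper} and \ref{thm:upper2}}\label{sec:upper}

The first subsection analyzes the three steps of ESM. The second one treats the case $h\equiv0$ and $L\le m$.

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{lemma}\label{lem:descent}
Step 1 makes ${\cal O}(\Gamma(1+m\Delta/\rho^2))$ calls, and its final point $c_0$ is $2q$-Moreau stationary.
\end{lemma}

\begin{proof}
There are at most $1+\Delta/\delta$ rounds, and each costs ${\cal O}(\Gamma)$ calls. In the last round, let $p$ minimize the $m$-strongly convex function $\phi+m\|\cdot-c\|^2$. By \eqref{eq:acg},
\[
\phi(c)-\delta<\phi(c^+)\le\phi(p)+m\|p-c\|^2+\delta\le\phi(c)-\frac m2\|p-c\|^2+\delta.
\]
Hence $m^2\|p-c\|^2<4m\delta=q^2$.
\end{proof}

The next result shows that step 2 reduces the error in function value geometrically, while the slope hardly increases.

\begin{lemma}\label{lem:local}
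If $c_0$ is $2q$-Moreau stationary, then step 2 makes ${\cal O}(\Gamma K^3)$ calls, and
\begin{equation}\label{eq:local}
\|c_K-c_0\|\le\frac{5q}m,\qquad \varphi(c_K)-\varphi(u)\le\frac{q^2}{\sigma_K}+\frac{\sigma_K}2\|u-c_K\|^2\quad\forall u\in\R^n.
\end{equation}
\end{lemma}

\begin{proof}
Round $j$ costs ${\cal O}(1+\sqrt{K(L+m)/\sigma_j}+K^2M^2/q^2)$ calls, which gives the count. Define
\[
Q_j:=2\sigma_j\max_u\left\{\varphi(c_j)-\varphi(u)-\frac{\sigma_j}2\|u-c_j\|^2\right\}.
\]
Let $p_j$ be the maximizer and set $w_j:=\sigma_j(c_j-p_j)\in\partial\varphi(p_j)$. Strong convexity gives $\|w_j\|^2\le Q_j$, and the assumption on $c_0$ gives $\|w_0\|\le q$.

Suppose that $\|w_j\|^2\le(1+j/K)q^2$ for some $j<K$. Taking $u=p_j$ in \eqref{eq:acg} and expanding $\|c_{j+1}-c_j\|^2$ around $p_j$, we obtain
\begin{equation}\label{eq:epsj}
\varphi(c_{j+1})-\varphi(p_j)-\inner{w_j}{c_{j+1}-p_j}+\frac{\sigma_j}2\|c_{j+1}-p_j\|^2\le\frac{\|w_j\|^2}{16K\sigma_j}+\frac{q^2}{8K\sigma_j}\le\varepsilon_j:=\frac{q^2}{4K\sigma_j}.
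\end{equation}
Thus $w_j\in\partial_{\varepsilon_j}\varphi(c_{j+1})$, and so
\[
\|w_{j+1}\|^2\le Q_{j+1}\le\|w_j\|^2+2\sigma_{j+1}\varepsilon_j\le\left(1+\frac{j+1}K\right)q^2.
\]
By induction $Q_K\le2q^2$, which is the second inequality in \eqref{eq:local}. Relation \eqref{eq:epsj} also gives $\|c_{j+1}-p_j\|\le q/(\sqrt2\sigma_j)$. Since $\|p_j-c_j\|\le\sqrt2q/\sigma_j$, summing over $j$ proves the first inequality.
\end{proof}

\begin{lemma}\label{lem:extract}
Assume \eqref{eq:local}. For every iteration $t$ of step 3, the following statements hold:
\begin{itemize}
\item[a)] $\|v_t\|^2\le\|g_t-a_t\|^2+\rho^2/2$;
\item[b)] the vectors $g_0:=f'(c_K),g_1,\dots,g_t$ form a set of squared diameter at most $4M^2+\rho^2/2$;
\item[c)] $t\le32M^2/\rho^2+6$.
\end{itemize}
\end{lemma}

\begin{proof}
a) Let $r_t=\|x_t-c_K\|$. We have $v_t+m(x_t-c_0)\in\partial\varphi(x_t)$, $\sigma=4\sigma_K$ and $m\le\sigma/8$. Hence \eqref{eq:local} implies that
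\[
\inner{v_t}{c_K-x_t}\le\varphi(c_K)-\varphi(x_t)+m\inner{x_t-c_0}{x_t-c_K}\le\frac{4q^2}\sigma+\frac\sigma4r_t^2+5qr_t.
\]
Expanding $\|g_t-a_t\|^2=\|v_t-\sigma(c_K-x_t)\|^2$ now gives
\begin{equation}\label{eq:pyth}
\|v_t\|^2\le\|g_t-a_t\|^2+8q^2+10q\sigma r_t-\tfrac12\sigma^2r_t^2.
\end{equation}
The last three terms sum to at most $58q^2\le\rho^2/2$.

b) Let $S=2M+\rho$ and $R=4S/\sigma$. By \eqref{eq:K}, $\sigma\ge48LS^2/\rho^2\ge8L$. From \eqref{eq:pyth} we get $\sigma^2r_t^2/4\le\|g_t-a_t\|^2+108q^2$, and so $\sigma r_t\le2\|g_t-a_t\|+2\rho$. Suppose that $r_s\le R$ for all $s<t$, where $r_0=0$. Since $a_t$ is a convex combination of $g_0,\dots,g_{t-1}$, condition \eqref{eq:hybrid} yields
\[
\sigma r_t\le2S+2L(r_t+R)\le\tfrac12\sigma R+\tfrac14\sigma(r_t+R),
\]
that is, $r_t\le R$. By induction, the diameter is at most $2M+2LR\le2M+\rho^2/(6S)$. The square of this number is at most $4M^2+\rho^2/2$.

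c) Let $V_t$ be the variance of the probability distribution on $g_0,\dots,g_{t-1}$ whose weights define $a_t$, and let $Q=\kappa_nM^2+\rho^2/2$. A variance is at most the squared radius of any enclosing ball. So b) and Jung's theorem give $Q-V_t\ge\rho^2/4$. If iteration $s$ does not stop, then $\|g_s-a_s\|^2>Q$ by a). With $\gamma=2/(s+2)$, we have $V_{s+1}=(1-\gamma)V_s+\gamma(1-\gamma)\|g_s-a_s\|^2$, and hence
\[
Q-V_{s+1}\le(1-\gamma)(Q-V_s)+\gamma^2Q.
\]
Since $V_1=0$, induction gives $Q-V_t\le4Q/(t+2)$. Therefore $t+2\le16Q/\rho^2$.
\end{proof}

Theorem~\ref{thm:upper} follows from Lemmas~\ref{lem:descent}, \ref{lem:local} and~\ref{lem:extract}(c).

\subsection{Proof of Theorem \ref{thm:upper2}}

The argument compares two subgradients on a segment. A comparison of this kind is used for Goldstein stationarity at coarse accuracy in \cite[Proposition 5.3]{DY}.

The method stops at the first query where $\|f'\|\le\eta$. Let $r=\rho^2/(4\eta L)$ and $\gamma=\rho^2/(4\eta)$. At the current point $x$, let $g=f'(x)$ and $x(s)=x-sg/\|g\|$. If $f(x(r))\le f(x)-\gamma r$, move to $x(r)$. This happens at most $\Delta/(\gamma r)=16\eta^2L\Delta/\rho^4$ times.

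Otherwise, bisect $[0,r]$, always keeping an interval $[a,b]$ with $f(x(a))-f(x(b))<\gamma(b-a)$. After $\lceil\log_2(m/L)\rceil$ further calls, $m(b-a)\le\gamma$. Weak convexity then shows that $g'=f'(x(b))$ satisfies
\[
\frac{\inner{g'}{g}}{\|g\|}<\gamma+\frac m2(b-a)\le\frac{\rho^2}{2\eta}.
\]
On the other hand, $\|g-g'\|^2\le(2M+\gamma)^2\le4M^2+\rho^2$. If both $\|g\|$ and $\|g'\|$ exceeded $\eta$, we would have
\[
\frac{\inner{g'}{g}}{\|g\|}=\frac{\|g\|^2+\|g'\|^2-\|g-g'\|^2}{2\|g\|}\ge\frac{\|g\|^2-2M^2}{2\|g\|}\ge\frac{\rho^2}{2\eta},
\]
a contradiction. So the method has stopped by this time. \qed

\section{Proofs of Theorems \ref{thm:threshold} and \ref{thm:main}}\label{sec:lower}

This section has four subsections. The first one shows that the kinks of a function can be hidden from every method, and proves Theorem~\ref{thm:threshold}. The next two construct functions for the two terms in Theorem~\ref{thm:main}. The last one combines them.

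\subsection{Hiding a null set}

\begin{definition}\label{def:model}
A \emph{model} with parameters $(m_0,M_0,L_0,\Delta_0)$ is a random function $F:\R^n\to\R$, together with a random closed Lebesgue-null set $Z$, such that every realization satisfies:
\begin{itemize}
\item[a)] $F$ is $m_0$-weakly convex and $F(0)-\inf F\le\Delta_0$;
\item[b)] $F$ is $C^1$ outside $Z$, and $\|\nabla F(z)-\nabla F(z')\|\le2M_0+L_0\|z-z'\|$ for $z,z'\notin Z$;
\item[c)] $\|\nabla F(z)\|\le A(1+\|z\|)$ for $z\notin Z$, where $A$ is not random.
\end{itemize}
The model is \emph{$(T,\eta_0,\nu)$-hard}, with $T\le\infty$, if the following event has probability at most $\nu$ for every deterministic method: its first $T$ queries all avoid $Z$, and $\|\nabla F\|<\eta_0$ at one of them.
\end{definition}

The set $\partial F(z)$ is the convex hull of the limits of gradients taken outside $Z$ \cite[Theorem 2.5.1]{Clarke}. Hence the inequalities in b) and c) extend to all subgradients at all points.

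\begin{lemma}\label{lem:hide}
Suppose that there is a $(T,\eta_0,\nu)$-hard model with parameters $(m_0,M_0,L_0,\Delta_0)$. Let $m>m_0$, $M>M_0$, $L\ge2L_0$, $\Delta>\Delta_0$ and $\eta<\eta_0$. Then every randomized method has an instance with $h\equiv0$ on which it queries an $\eta$-stationary point within $T$ calls with probability at most $\nu$. If $Z$ is always empty, then $M=M_0$ is also allowed.
\end{lemma}

\begin{proof}
If $Z$ is always empty, take $f=F$ and average over $F$ and the seed. In general, fix a small $\tau\in(0,1/2)$ and enumerate the open balls $B_1,B_2,\dots$ with rational centers and radii. Choose smooth functions $\psi_j$ that are positive on $B_j$ and zero elsewhere. Scale them so that $\psi_j$ and its first two derivatives are bounded by $2^{-j}\tau/(1+\|x\|)$. Let $\xi_1,\xi_2,\dots$ be uniform in the unit ball of $\R^n$, independent of each other and of $F$. Set
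\[
p(x):=\sum_j\psi_j(x)\xi_j,\qquad\Psi(x):=x+p(x),\qquad f:=F\circ\Psi.
\]
Then $p$ is $C^2$, and $p$ and its first two derivatives are bounded by $\tau/(1+\|x\|)$.

We first check that $f$ is an instance. The chain rule gives $\partial f(x)=D\Psi(x)^\top\partial F(\Psi(x))$. Every $g\in\partial F(\Psi(x))$ has norm at most $2A(1+\|x\|)$, so
\begin{equation}\label{eq:close}
\|D\Psi(x)^\top g-g\|\le2A\tau.
\end{equation}
Hence $f$ satisfies \eqref{eq:hybrid} with constants $M_0+2A\tau$ and $(1+\tau)L_0$. Its gap is at most $\Delta_0+2A\tau$. For $\|x'-x\|\le1/2$, the weak convexity of $F$ and Taylor's formula for $\Psi$ give
\[
f(x')\ge f(x)+\inner{D\Psi(x)^\top g}{x'-x}-\frac{m_0(1+\tau)^2+4A\tau}2\|x'-x\|^2.
\]
A continuous function with a local affine support at every point is convex. So $f$ is $m$-weakly convex for small $\tau$, and (A1)--(A3) hold.

We next show that the queries $x^1,x^2,\dots$ almost surely satisfy $\Psi(x^t)\notin Z$ for all $t$. Fix the seed and $F$. Let $E_{t,j}$ be the event that
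\[
x^1,\dots,x^{t-1}\notin\overline{B_j},\qquad x^t\in B_j,\qquad\Psi(x^t)\in Z.
\]
Condition on all $\xi_i$ with $i\ne j$, and suppose that the first two requirements hold for some value of $\xi_j$. Changing $\xi_j$ does not change $f$ outside $\overline{B_j}$. By induction, it does not change the first $t-1$ replies or the point $x^t$. Then $\Psi(x^t)$ is a constant plus $\psi_j(x^t)\xi_j$, and it lies in $Z$ with probability zero. Thus every $E_{t,j}$ is a null event. If $t$ is the first index with $\Psi(x^t)\in Z$, then $x^t$ differs from all earlier queries, so some $E_{t,j}$ occurs. This proves the claim.

Finally, fix the seed and $p$. Outside $\Psi^{-1}(Z)$, the reply of $f$ at $x$ can be computed from the reply of $F$ at $\Psi(x)$. So the points $\Psi(x^t)$ are almost surely the queries of a deterministic method applied to $F$. By hardness and \eqref{eq:close}, with probability at least $1-\nu$ the function $f$ is differentiable at each of the first $T$ queries, with gradient norm at least $\eta_0-2A\tau$. This exceeds $\eta$ for small $\tau$. Averaging yields a realization of $(F,p)$ with the required property.
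\end{proof}

The proof is unchanged if the oracle returns the whole subdifferential. Our lower bounds therefore hold for that oracle as well.

\medskip
\noindent{\bf Proof of Theorem \ref{thm:threshold}.}
Choose $M_0<M$ with $G:=\sqrt{\kappa_n}M_0>\eta$, and let $v_1,\dots,v_{n+1}\in\R^n$ be a centered simplex of radius $G$. Its edges have length $2M_0$. Set
\begin{equation}\label{eq:simplex}
P(z):=\max_i\inner{v_i}{z},
\end{equation}
and let $Z$ be the union of the hyperplanes $\inner{v_i-v_j}{z}=0$ for $i\ne j$. This is a model with parameters $(0,M_0,0,0)$. It is $(\infty,G,0)$-hard, because $\|\nabla P\|=G$ outside $Z$. Now apply Lemma~\ref{lem:hide}. \qed

\subsection{A nonsmooth chain}

In this subsection, $C$ denotes an absolute constant whose value may change. Fix integers $J,B\ge1$, set $G=2\sqrt J$ and $k=320J+1$, and let $d>k$. The variable is $z=(z_0,\dots,z_B)$ with $z_b\in\R^d$.

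Fix a unit vector $u\in\R^d$ and a centered simplex $v_1,\dots,v_k$ of radius $G$ orthogonal to $u$. Let $U_0=I$, and let $U_1,\dots,U_B$ be independent Haar-distributed orthogonal matrices. Put $u_b=U_bu$ and $v_{b,i}=U_bv_i$.

Fix a nondecreasing $C^2$ function $\chi$ that equals $0$ on $(-\infty,1/8]$ and $1$ on $[1/4,\infty)$. Define $\omega$ on $[0,\infty)$ by $\omega(0)=0$ and $\omega'(s)=\min\{s,\max\{8-s,-1\}\}$. Then
\begin{equation}\label{eq:omega}
\omega(s)=s^2/2\ \text{ for }s\le4,\qquad\omega(s)+s\le25,\qquad\frac{|\omega'(s)|}s\le\frac5{1+s},
\end{equation}
and $\omega(\|\cdot\|)$ has a $1$-Lipschitz gradient of norm at most $4$. Write
\[
s_b=\|z_b\|,\qquad P_b=\max_i\inner{v_{b,i}}{z_b}\ge0,\qquad r_b=\tfrac12\|z_b-u_b\|^2.
\]
Set $\chi_0=0$ and $\chi_b=\chi(r_b)$ for $b\ge1$. Define $y=(y_0,\dots,y_B)$ by $y_b=P_b+\ell_b$, where
\[
\ell_0=\tfrac1{16},\qquad\ell_b=\omega(s_b)-\inner{u_b}{z_b}+\tfrac7{16}-26\chi_{b-1}\quad(b\ge1).
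\]
The function is
\begin{equation}\label{eq:F}
F(z):=\|y_+\|+R(z),\qquad R(z):=\tfrac12s_0^2+\sum_{b=1}^B\left[\tfrac12(s_b-2)_+^2+26\chi_b\right].
\end{equation}
Let $Z$ be the union of the hyperplanes $\inner{v_{b,i}-v_{b,j}}{z_b}=0$ for $i\ne j$.

Informally, block $b\ge1$ is solved when $z_b$ is close to $u_b$, and this unlocks block $b+1$. Until then, a call shows $u_b$ only through one of the long vectors $v_{b,i}-u_b$. Block $0$ guarantees that $Y:=\|y_+\|\ge1/16$ everywhere.

Since $Y>0$, the function $F$ is $C^1$ outside $Z$. For $z\notin Z$, let $\bar v_b$ be the vertex that attains $P_b$, and let ${\cal J}$ be the Jacobian of $\ell=(\ell_0,\dots,\ell_B)$. Then
\begin{equation}\label{eq:grad}
\nabla F=N+W+\nabla R,\qquad\theta:=\frac{y_+}Y,\qquad N:=(\theta_b\bar v_b)_{b=0}^B,\qquad W:={\cal J}^\top\theta.
\end{equation}
Note that $\|\theta\|=1$, so $\|N\|=G$ exactly.

\begin{lemma}\label{lem:reg}
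There is an absolute constant $C_1$ such that $F$ is a model with parameters $(C_1,M_0,C_1,27B)$, where $2M_0^2=G^2+1/80$.
\end{lemma}

\begin{proof}
We have $F\ge0$ and $F(0)\le26B+1$. The function $\ell_b$ depends only on $z_{b-1}$ and $z_b$. It is a sum of functions of single blocks whose gradients are bounded by $C$ and $C$-Lipschitz. Hence $\|{\cal J}\|\le C$, and the gradient of $\inner\vartheta\ell$ is $C$-Lipschitz for every fixed $\vartheta\in[0,1]^{B+1}$. Likewise, $\nabla R$ is $C$-Lipschitz, and it vanishes at the origin. This proves the growth bound. It also proves weak convexity, because $\|y_+\|=\max\{\inner\vartheta y:\vartheta\ge0,\ \|\vartheta\|\le1\}$ and each $P_b$ is convex.

It remains to prove the hybrid condition. Take $z,z'\notin Z$, let $\delta=\|z-z'\|$, and mark the quantities at $z'$ with primes. Since $\|y-y'\|\le CG\delta$,
\begin{equation}\label{eq:theta}
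\|\theta-\theta'\|\le\frac{2\|y-y'\|}Y\le\frac{CG\delta}Y.
\end{equation}
Write $W-W'={\cal J}^\top(\theta-\theta')+({\cal J}-{\cal J}')^\top\theta'$. The last term has norm at most $C\delta$. So $\|W-W'\|\le\min\{C,CG\delta\}$, and therefore $\|W-W'\|^2\le CG\delta$.

The key point is that $N$ is nearly orthogonal to the rows of ${\cal J}$. Indeed, $\inner{\bar v_b}{u_b}=0$ and $\inner{\bar v_b}{z_b}=P_b$, so $({\cal J}N)_0=0$ and
\[
({\cal J}N)_b=\theta_b\frac{\omega'(s_b)}{s_b}P_b-26\,\theta_{b-1}\chi'(r_{b-1})P_{b-1}\qquad(b\ge1),
\]
where the second term is absent for $b=1$. Both $|\omega'(s_b)|/s_b$ and $\chi'(r_b)$ are at most $C/(1+s_b)$. For the latter, this is because $\chi'(r_b)=0$ when $s_b\ge2$. Moreover,
\[
P_b=y_b-\ell_b\le Y+C(1+s_b)\le CY(1+s_b).
\]
Thus $|({\cal J}N)_b|\le CY(\theta_b+\theta_{b-1})$, and so $\|{\cal J}N\|\le CY$. Combining this with \eqref{eq:theta}, we get
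\[
|\inner N{W-W'}|\le\|{\cal J}N\|\,\|\theta-\theta'\|+CG\delta\le CG\delta.
\]
By symmetry, the same bound holds for $N'$. Finally, $\inner N{N'}\ge-G^2/(k-1)=-1/80$, so $\|N-N'\|^2\le2G^2+1/40=4M_0^2$. Altogether,
\[
\|(N+W)-(N'+W')\|^2\le4M_0^2+CG\delta\le(2M_0+C\delta)^2,
\]
where the last step uses $2M_0\ge G$. The result follows from \eqref{eq:grad}.
\end{proof}

The next result shows that, until the last block is approached, the squared gradient norm exceeds the threshold $2M_0^2$ by an absolute constant.

\begin{lemma}\label{lem:large}
If $z\notin Z$ and $\chi_B>0$, then $\|\nabla F(z)\|^2\ge G^2+1/40$.
\end{lemma}

\begin{proof}
Let $\nabla_b$ be the component of $\nabla F$ in block $b$. We have $\nabla_0=\theta_0\bar v_0+z_0$, so $\|\nabla_0\|^2\ge\theta_0^2(G^2+2P_0)$. For $b\ge1$, let $\beta_b=26(1-\theta_{b+1})\chi'(r_b)\ge0$, where $\theta_{B+1}=0$.

If $s_b\le4$, then
\[
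\nabla_b=\theta_b(\bar v_b+z_b-u_b)+\beta_b(z_b-u_b)+(s_b-2)_+\frac{z_b}{s_b}.
\]
The last two terms have nonnegative inner products with the first one. Hence
\begin{equation}\label{eq:block}
\|\nabla_b\|^2\ge\theta_b^2\|\bar v_b+z_b-u_b\|^2=\theta_b^2(G^2+2P_b+2r_b).
\end{equation}
If $s_b>4$, then $\nabla_b=\theta_b\bar v_b+\alpha z_b-\theta_bu_b$ with $\alpha s_b=\theta_b\omega'(s_b)+s_b-2\ge2$. In this case,
\[
\|\nabla_b\|^2=\theta_b^2G^2+2\theta_b\alpha P_b+\|\alpha z_b-\theta_bu_b\|^2\ge\theta_b^2G^2+1.
\]
Since $\sum_b\theta_b^2=1$, the lemma holds if $s_b>4$ for some $b\ge1$.

Assume now that $s_b\le4$ for all $b\ge1$. Then $y_b=P_b+r_b-1/16-26\chi_{b-1}$, so $\theta_b>0$ implies that $P_b+r_b>1/16$. Summing \eqref{eq:block} gives
\[
\|\nabla F\|^2-G^2\ge2\theta_0^2P_0+\tfrac18(1-\theta_0^2).
\]
If $P_0\ge1/16$, the right-hand side is at least $1/8$. Otherwise $y_0<1/8$. Let $b$ be the first index with $\chi_b>0$. Then $r_b>1/8$ and $\chi_{b-1}=0$, so $y_b>1/16>y_0/2$. Hence $1-\theta_0^2\ge\theta_b^2>\theta_0^2/4$, which gives $1-\theta_0^2>1/5$.
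\end{proof}

\begin{lemma}\label{lem:hard}
For every $\nu>0$ and all sufficiently large $d$, the model \eqref{eq:F} is $(BJ,\sqrt{G^2+1/40},\nu)$-hard.
\end{lemma}

\begin{proof}
Let $T=BJ$ and $c_{b,i}=v_{b,i}-u_b$. Fix a deterministic method, and say that call $t$ is in phase $b$ if $(b-1)J<t\le bJ$. Let $F^{b,i}$ be the function obtained from $F$ by three changes:
\begin{itemize}
\item set $\chi_{b'}=1$ for all $b'\ge b$;
\item delete the components $y_{b'}$ with $b'>b$;
\item replace $P_b$ by $\inner{v_{b,i}}{z_b}$.
\end{itemize}
This function depends on the random data only through $U_1,\dots,U_{b-1}$ and $c_{b,i}$.

For each fixed sequence $\iota=(i_1,\dots,i_T)\in\{1,\dots,k\}^T$, consider the simulated run in which call $t$, in phase $b$, is answered using $F^{b,i_t}$. Call its $t$-th query $z$ \emph{good} if
\begin{equation}\label{eq:good}
r_{b'}>1/4\quad\forall b'\ge b,\qquad\qquad\inner{c_{b',i}}{z_{b'}}\le s_{b'}\quad\forall b'>b,\ \forall i.
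\end{equation}
This query is determined by $U_1,\dots,U_{b-1}$ and by the vectors $c_{b,i}$ for $i$ in a fixed set $I$ with $|I|<J$. Condition on these data.

The Gram matrix of $(c_{b,i})_{i\in I}$ is $(G^2+1/80)\,\mathrm{Id}+(79/80)\mathbf 1\mathbf 1^\top$, and $\inner{u_b}{c_{b,i}}=-1$. So the projection of $u_b$ onto the span of these vectors has squared norm at most $|I|/G^2\le1/4$. The remaining component $u_b^\perp$ has squared norm at least $3/4$. Its direction is uniform in the orthogonal complement of the span. Let $z_b^\perp$ be the component of $z_b$ in that complement. Except with probability $4/(d-J)$, we have $\inner{u_b^\perp}{z_b^\perp}^2\le\|u_b^\perp\|^2\|z_b^\perp\|^2/4$. In that case,
\[
2r_b\ge\|z_b^\perp-u_b^\perp\|^2\ge\tfrac34\|u_b^\perp\|^2\ge\tfrac9{16}>\tfrac12.
\]
The same argument with $I=\emptyset$ applies to every $b'>b$. For such $b'$, the vector $c_{b',i}$ is uniform on a sphere of squared radius $G^2+1$. So each inequality on the right of \eqref{eq:good} fails with probability at most $(G^2+1)/d$.

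The number $Tk^T$ of pairs $(t,\iota)$ does not depend on $d$. Hence, for large $d$, all queries of all simulated runs are good with probability at least $1-\nu$.

Assume that this event occurs and that the first $T$ true queries avoid $Z$. For $t$ in phase $b$, let $i_t$ be the index that attains $P_b$ at the $t$-th true query. We claim that the true run equals the simulated run for this $\iota$. Suppose that they agree up to and including query $t$, which is then good. By \eqref{eq:good} and \eqref{eq:omega}, at this query
\[
y_{b'}\le s_{b'}+\omega(s_{b'})+\tfrac7{16}-26<0\qquad\forall b'>b.
\]
Thus $F=F^{b,i_t}$ near the query, and the two replies agree. This proves the claim. All $T$ true queries therefore have $\chi_B=1$, and Lemma~\ref{lem:large} applies.
\end{proof}

\subsection{A smooth chain}

The following construction adapts the chain of Carmon, Duchi, Hinder and Sidford \cite{CDHS2}, and uses a random embedding as in \cite{WS,CDHS1}. Fix integers $J,B\ge1$ and let $N=12JB$. Define $\alpha,\beta:\R\to\R$ by $\alpha(0)=\beta(0)=0$ and
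\[
\alpha'(s)=\min\{s_+,1\},\qquad\beta'(s)=(\min\{2s,4-2s\})_+.
\]
With $\zeta_0=1$, $w_1=J$ and $w_i=J^2$ for $i\ge2$, set
\[
H(\zeta):=\sum_{i=1}^N\left[w_i\,\alpha(\zeta_{i-1}-\zeta_i)-\beta(\zeta_i)\right],\qquad\zeta\in\R^N.
\]
The function $H$ is $2$-weakly convex and $H\ge-2N$. Its gradient is $(4J^2+2)$-Lipschitz, and is bounded by a constant $C_H$ that depends only on $J$ and $N$. The next result is proved in Appendix~\ref{app:chain}.

\begin{lemma}\label{lem:tension}
If $\zeta_i<1$ for all $i>N-11J$, then $\|\nabla H(\zeta)+\zeta\|\ge\sqrt J/32$.
\end{lemma}

\begin{lemma}\label{lem:smooth}
For every $\nu>0$, there is a $(BJ,\sqrt J/40,\nu)$-hard model $S$ with $Z=\emptyset$ and parameters $(3,0,8J^2,36JB)$.
\end{lemma}

\begin{proof}
Let $e_1,\dots,e_N$ be a uniformly random orthonormal family in $\R^d$. For small $\tau>0$, set
\[
\zeta_i(x):=\inner{e_i}x-\tau(N+1-i)\sqrt{1+\|x\|^2},\qquad S(x):=H(\zeta(x))+\tfrac12\|x\|^2.
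\]
The first two derivatives of $\sqrt{1+\|x\|^2}$ are bounded by $1$, and $\nabla H$ is bounded. Hence, for $\tau$ small in terms of $J$ and $N$ only, $S$ is $3$-weakly convex with an $8J^2$-Lipschitz gradient. For such $\tau$, we also have $S(0)-\inf S\le J+2N\le36JB$ and $\|\nabla S(x)-x\|\le2C_H$.

Suppose that $\zeta_i(x)<1$ for all $i>N-11J$. If $\|x\|\ge2C_H+J$, then $\|\nabla S(x)\|\ge J$. On the remaining ball, the vector $(\inner{e_i}{\nabla S(x)})_{i=1}^N$ differs from $\nabla H(\zeta(x))+\zeta(x)$ by an amount that tends to zero with $\tau$, uniformly in $x$ and $d$. By Lemma~\ref{lem:tension}, we can fix $\tau$ so that $\|\nabla S(x)\|\ge\sqrt J/40$ in both cases.

Consider the simulated run in which call $t$ is answered using the function $S_t$ that retains only the first $t$ summands of $H$. Its $t$-th query $x^t$ depends only on $e_1,\dots,e_{t-1}$. By Chebyshev's inequality, for large $d$, with probability at least $1-\nu$,
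\[
|\inner{e_i}{x^t}|<\frac\tau2\sqrt{1+\|x^t\|^2}\qquad\forall t\le BJ,\ \forall i\ge t.
\]
Then $\zeta_t(x^t)<\dots<\zeta_N(x^t)<0$, so $S=S_t$ near $x^t$. By induction, the simulated run is the true one. Since $BJ\le N-11J$, the gradient bound applies to all of its first $BJ$ queries.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Replacing a model $F$ by $a\lambda F(\cdot/\lambda)$ multiplies $M_0$ and $\eta_0$ by $a$, the constants $m_0$ and $L_0$ by $a/\lambda$, and $\Delta_0$ by $a\lambda$. In both parts below, we take $B=\lfloor c_1\mu\Delta/\rho^2\rfloor$ for a small absolute constant $c_1$. The assumption $\mu\Delta\ge C\rho^2$ ensures that $B\ge1$.

\emph{First term.} Take $S$ from Lemma~\ref{lem:smooth} and rescale it with
\[
J=\lfloor\sqrt{L/\mu}\rfloor,\qquad a^2=3200\rho^2/J,\qquad\lambda=16a/\mu.
\]
The rescaled model has $m_0<m$, $L_0\le L/2$ and $\eta_0^2=2\rho^2$. Its gap is ${\cal O}(B\rho^2/\mu)$, which is less than $\Delta$ for small $c_1$. If $M=0$, apply Lemma~\ref{lem:hide} directly.

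If $M>0$, add the function \eqref{eq:simplex} of a new block of variables. Choose the dimension $n'$ of that block and $M_0<M$ so that $\kappa_{n'}M_0^2>2M^2-\rho^2$. The sum is a model with this $M_0$ and the same other parameters. Outside the null set, the new block adds $\kappa_{n'}M_0^2$ to the squared gradient norm. So the sum is hard with $\eta_0^2=2\rho^2+\kappa_{n'}M_0^2>\eta^2$. In either case, Lemma~\ref{lem:hide} gives the lower bound $BJ=\Omega(\sqrt{\mu L}\,\Delta/\rho^2)$.

\emph{Second term.} If $M^2<300\rho^2$, the first term already proves the theorem. Otherwise, take $F$ from \eqref{eq:F} and rescale it with
\[
J=\left\lfloor\frac{M^2}{300\rho^2}\right\rfloor,\qquad a^2=\frac{2M^2}{4J+1/60},\qquad\lambda=\frac{2C_1a}\mu.
\]
Then $120\rho^2<a^2\le300\rho^2$. By Lemmas~\ref{lem:reg} and~\ref{lem:hard}, the rescaled model has $m_0=L_0=\mu/2$ and
\[
2M_0^2=a^2\left(4J+\tfrac1{80}\right)<2M^2,\qquad\eta_0^2=a^2\left(4J+\tfrac1{40}\right)=2M^2+\frac{a^2}{120}>\eta^2.
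\]
Its gap is at most $54C_1Ba^2/\mu$, which is less than $\Delta$ for small $c_1$. Lemma~\ref{lem:hide} gives the lower bound $BJ=\Omega(\mu M^2\Delta/\rho^4)$.

The larger of the two bounds is at least half of their sum, which completes the proof. \qed

\section{Concluding Remarks}\label{sec:concl}

We close with four questions that our results leave open.

First, Theorem~\ref{thm:upper2} assumes that $h\equiv0$. For general $h$ and $L<m$, our upper bound is proportional to $m$ and our lower bound to $L$. We do not know whether a composite term can make the problem harder in this regime.

Second, we do not know whether the additive logarithmic terms in Theorems~\ref{thm:upper} and~\ref{thm:upper2} are necessary.

Third, in a fixed dimension we have located the threshold, but we have not settled the boundary case $\eta=\sqrt{\kappa_n}M$ or the optimal rate above it. The dimension in Theorem~\ref{thm:main} grows with the number of calls.

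Fourth, ESM uses $M$ and $L$, whereas PBF does not. It would be useful to attain the bound of Theorem~\ref{thm:upper} without knowing them.

\begin{thebibliography}{99}\small
\bibitem{AF} H.~Adams and F.~Frick. An optimal Brouwer's fixed point theorem for discontinuous functions. Preprint, 2025.
\bibitem{AZ} Z.~Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. In \emph{NeurIPS}, 2018.
\bibitem{BC} M.~B\u{a}doiu and K.~L. Clarkson. Smaller core-sets for balls. In \emph{SODA}, 2003.
\bibitem{CDHS1} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184, 2020.
\bibitem{CDHS2} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points II: first-order methods. \emph{Math. Program.}, 185, 2021.
\bibitem{Clarke} F.~H. Clarke. \emph{Optimization and Nonsmooth Analysis}. SIAM, 1990.
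\bibitem{Cla} K.~L. Clarkson. Coresets, sparse greedy approximation, and the Frank--Wolfe algorithm. \emph{ACM Trans. Algorithms}, 6, 2010.
\bibitem{DD18} D.~Davis and D.~Drusvyatskiy. Complexity of finding near-stationary points of convex functions stochastically. arXiv:1802.08556, 2018.
\bibitem{DD} D.~Davis and D.~Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM J. Optim.}, 29, 2019.
\bibitem{DG} J.~Diakonikolas and C.~Guzm\'an. Optimization on a finer scale: bounded local subgradient variation perspective. arXiv:2403.16317, 2024.
\bibitem{DY} Y.~Ding and Y.-x. Yuan. Exponential deterministic query complexity of Goldstein stationarity. arXiv:2609.38082, 2026.
\bibitem{Jung} H.~Jung. \"Uber die kleinste Kugel, die eine r\"aumliche Figur einschliesst. \emph{J. Reine Angew. Math.}, 123, 1901.
\bibitem{Klee} V.~Klee. Stability of the fixed-point property. \emph{Colloq. Math.}, 8, 1961.
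\bibitem{Kor} G.~Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.
\bibitem{KS} G.~Kornowski and O.~Shamir. On the complexity of finding small subgradients in nonsmooth optimization. arXiv:2209.10346, 2022.
\bibitem{Lan} G.~Lan. An optimal method for stochastic composite optimization. \emph{Math. Program.}, 133, 2012.
\bibitem{LP} J.~Li and S.~Pan. Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246, version of November 2026.
\bibitem{LM} J.~Liang and R.~D.~C. Monteiro. A unified analysis of a class of proximal bundle methods for solving hybrid convex composite optimization problems. \emph{Math. Oper. Res.}, 49, 2024.
\bibitem{LMZ} J.~Liang, R.~D.~C. Monteiro, and H.~Zhang. Proximal bundle methods for hybrid weakly convex composite optimization problems. arXiv preprint, March 2023, revision of October 2026.
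\bibitem{LZ} F.-Y. Liao and Y.~Zheng. A proximal descent method for minimizing weakly convex optimization. arXiv:2509.02804, 2025.
\bibitem{Liu} K.~Liu. Randomized parallel complexity of weakly convex optimization. arXiv:2611.07675, 2026.
\bibitem{LW} K.~Liu and Q.~Wu. Large initial gaps in weakly convex optimization. arXiv:2612.06342, 2026.
\bibitem{WS} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{NeurIPS}, 2016.
\bibitem{ZLJ} J.~Zhang, H.~Lin, S.~Jegelka, S.~Sra, and A.~Jadbabaie. Complexity of finding stationary points of nonsmooth nonconvex functions. In \emph{ICML}, 2020.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:acg}}\label{app:acg}

Let $\tilde f=f_m(\cdot;c_0)$, $\tilde h=h+(\sigma/2)\|\cdot-c\|^2$ and $\Phi=\tilde f+\tilde h$. For $x\in\dom h$, define
\[
\ell(u;x):=\tilde f(x)+\inner{f'(x)+m(x-c_0)}{u-x}+\tilde h(u).
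\]
By \cite[Subsection 3.1]{LMZ}, for all $u,x\in\dom h$,
\begin{equation}\label{eq:lin}
0\le\Phi(u)-\ell(u;x)\le2M\|u-x\|+\frac{L+m}2\|u-x\|^2.
\end{equation}
Set $a_t=2t/(\theta N(N+1))$, $A_t=\sum_{s\le t}a_s$ and $y_0=z_0=c$. For $t=1,\dots,N$, compute
\[
x_t=\frac{A_{t-1}y_{t-1}+a_tz_{t-1}}{A_t},\quad z_t=\argmin_u\left\{a_t\ell(u;x_t)+\tfrac12\|u-z_{t-1}\|^2\right\},\quad y_t=\frac{A_{t-1}y_{t-1}+a_tz_t}{A_t}.
\]
Let $d_t=\|z_t-z_{t-1}\|$, so that $\|y_t-x_t\|=a_td_t/A_t$. The choice of $N$ gives $(L+m)a_t^2/A_t\le4(L+m)/(\theta N^2)\le1/2$. Using \eqref{eq:lin}, the convexity of $\ell(\cdot;x_t)$ and the definition of $z_t$, we obtain, for every $u\in\dom h$,
\begin{align*}
A_t\Phi(y_t)&\le A_{t-1}\Phi(y_{t-1})+a_t\ell(z_t;x_t)+2Ma_td_t+\tfrac14d_t^2\\
&\le A_{t-1}\Phi(y_{t-1})+a_t\ell(z_t;x_t)+\tfrac12d_t^2+4M^2a_t^2\\
&\le A_{t-1}\Phi(y_{t-1})+a_t\Phi(u)+\tfrac12\|u-z_{t-1}\|^2-\tfrac12\|u-z_t\|^2+4M^2a_t^2.
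\end{align*}
Sum over $t$, and use $A_N=1/\theta$ and $a_t\le2/(\theta N)$. This gives
\[
\Phi(y_N)\le\Phi(u)+\frac\theta2\|u-c\|^2+\frac{16M^2}{\theta N},
\]
so $c^+=y_N$ satisfies \eqref{eq:acg}. \qed

\section{Proof of Lemma \ref{lem:tension}}\label{app:chain}

Let $g=\nabla H(\zeta)+\zeta$, and suppose that $\|g\|<\sqrt J/32$. Put $\pi_i=w_i\alpha'(\zeta_{i-1}-\zeta_i)\ge0$ and $\pi_{N+1}=0$. Whenever $\zeta_i\le1$, we have $\zeta_i-\beta'(\zeta_i)=-|\zeta_i|$, and so
\begin{equation}\label{eq:flux}
\pi_{i+1}=\pi_i+g_i+|\zeta_i|.
\end{equation}
Let $j\ge0$ be the last index with $\zeta_j\ge1$. Then $j+11J\le N$, and \eqref{eq:flux} holds for all $i>j$. By the Cauchy--Schwarz inequality, the sum of $|g_i|$ over $j<i\le j+11J$ is less than $J/8$.

We claim that $\pi_i\ge J/4$ for some $i$ with $j<i\le j+J+1$. There are three cases.
\begin{itemize}
\item If $\zeta_i\ge1/2$ for all $j<i\le j+J$, then \eqref{eq:flux} gives $\pi_{j+J+1}\ge J/2-J/8$.
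\item If $\zeta_{j+1}\le3/4$, then $\pi_{j+1}\ge J/4$.
\item Otherwise, $\zeta$ drops from above $3/4$ to below $1/2$ in fewer than $J$ steps of weight $J^2$. One of these drops exceeds $1/(4J)$, and the corresponding $\pi_i$ is at least $J/4$.
\end{itemize}
The claim and \eqref{eq:flux} imply that $\pi_i\ge J/8$, and hence $\zeta_{i-1}-\zeta_i\ge1/(8J)$, for $j+J<i\le j+11J$. Since $\zeta_{j+J}<1$, it follows that $\zeta_i\le-1/8$ for $j+10J<i\le j+11J$.

Now let $t_i=(-\zeta_i)_+$, so that $t_0=0$ and $\|t\|\ge\sqrt J/8$. Multiplying \eqref{eq:flux} by $t_i$ and summing by parts, we get
\[
-\inner gt=\|t\|^2+\sum_{i=1}^N\pi_i(t_i-t_{i-1})\ge\|t\|^2,
\]
because $\pi_i>0$ only if $\zeta_i<\zeta_{i-1}$. Thus $\|g\|\ge\|t\|\ge\sqrt J/8$, a contradiction. \qed

\end{document}
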